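\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tr}[1]{\mathrm{tr}\{#1\}}

\title{A Short Proof of Submodularity for Sampling on Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Ortiz-Jim\'enez, Coutino, Chepuri, and Leus: when vertices are removed from the factors of a product graph, the resulting drop in frame potential is a normalized, monotone, submodular set function. We write the gain of removing one vertex as a sum of squares, from which other removals can only delete terms. The proof needs no factorization of the frame potential, no result for a single factor, and no case distinction. It applies unchanged to any number of factors and to any frequency support.
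\end{abstract}

\noindent\textbf{Index Terms:} Coverage functions, frame potential, product graphs, sparse sampling, submodularity.

\section{Introduction}

Many datasets are indexed by two networks at once. A sensor reading belongs to a location and a time instant, and a rating belongs to a user and an item. Graph signal processing models such data as signals on a product graph \cite{moura}. Since the product can be far larger than its factors, it is attractive to decide which samples to collect by working on the factors alone.

Ortiz-Jim\'enez, Coutino, Chepuri, and Leus \cite{source} do so by greedily discarding vertices of the factors, with the aim of lowering the frame potential \cite{benedetto} of the remaining measurements. Their near-optimality guarantee rests on one theorem, which says that the drop in frame potential is normalized, monotone, and submodular. To prove it, they factorize the frame potential and import the monotonicity and supermodularity of each factor from Ranieri, Chebira, and Vetterli \cite{ranieri}. They then verify the submodular inequality in two cases, according to whether the two vertices involved lie in the same factor.

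The theorem is extended to more factors in \cite[Thm.~2]{tensor}, with the objective again written as a product. The recent work of Li, Xu, and Xie \cite{lixuxie} quotes it from there, and computes the gradient of the multilinear extension in product form. One could recover the theorem from that formula. One could also replace the two cases in \cite{source} by the classical fact that a product of non-negative, non-decreasing, supermodular functions is supermodular \cite{topkis}. Both routes still factorize the potential, analyze one factor, and recombine the factors.

In this paper, we skip these three steps. The frame potential is a sum of non-negative terms, one for each pair of observed nodes of the \emph{product} graph. Discarding a vertex of a factor deletes the terms that involve it, and no term can be deleted twice. This observation is the whole proof.

The ingredients are standard. Expanding the frame potential over pairs of rows in order to compute its increments is the method of \cite[Lemma~1]{ranieri} for a single domain, and it is used for a penalized variant in \cite{hauer}. The deletion argument is the usual reason why a weighted coverage function is submodular; see, e.g., \cite{coverage} for this class of functions. Our contribution is to apply the expansion to the product itself, where it exhibits the objective of \cite{source} as a coverage function.

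\section{Background and modeling}

We follow the model of \cite{source}. Bold letters stand for vectors and matrices, $(\cdot)^H$ for the conjugate transpose, and $\otimes$ for the Kronecker product.

\subsection{Graph signals}

A graph signal assigns a number to each vertex of a graph. It is bandlimited if it lies in the span of a prescribed set of eigenvectors of a graph-shift operator, such as the Laplacian. We consider two graphs with disjoint vertex sets $\V_1$ and $\V_2$, of sizes $N_1$ and $N_2$. The prescribed eigenvectors of the $i$th graph are the columns of $\tilde{\bU}_i\in\mathbb{C}^{N_i\times K_i}$, where $K_i\le N_i$.

\subsection{Product graphs}

Let $\V=\V_1\cup\V_2$. A node of the product graph consists of one vertex $a\in\V_1$ and one vertex $b\in\V_2$. We identify it with the subset $p=\{a,b\}$ of $\V$, and we reserve the letters $p$ and $q$ for such nodes. A bandlimited signal on the product has the form
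\begin{equation*}
  \mathbf{x}=\bPsi\tilde{\mathbf{x}}_\mathrm{f},\qquad \bPsi=\tilde{\bU}_1\otimes\tilde{\bU}_2 .
\end{equation*}
The matrix $\bPsi$ has one row for each node $p$, which we denote by $\bpsi_p^H$.

\section{Sampler design}

A sampler keeps a set $\Ls\subseteq\V$ of vertices and observes the signal at the nodes $p\subseteq\Ls$. If $\bPhi_i$ selects the rows indexed by $\Ls\cap\V_i$, the measurement matrix is $\bPhi_1\tilde{\bU}_1\otimes\bPhi_2\tilde{\bU}_2$, which consists of the rows $\bpsi_p^H$ with $p\subseteq\Ls$. The Fisher information matrix and the frame potential of \cite{source} are therefore
\begin{equation}
  \bT(\Ls)=\sum_{p\subseteq\Ls}\bpsi_p\bpsi_p^H,
  \qquad
  F(\Ls)=\tr{\bT(\Ls)^H\bT(\Ls)},
  \label{eq:def}
\end{equation}
where an empty sum is zero. Given a budget $L$ with $K_1+K_2\le L\le N$, where $N=N_1+N_2$, the design problem is
\begin{equation}
  \underset{\Ls\subseteq\V}{\text{minimize}}\ \ F(\Ls)
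  \quad\text{subject to}\quad
  |\Ls|=L,\quad |\Ls\cap\V_i|\ge K_i,\ \ i=1,2.
  \label{eq:design}
\end{equation}
The analysis is carried out on the set $\Ss=\V\setminus\Ls$ of discarded vertices, using the following notions.

\begin{definition}\label{def:sub}
A function $f:2^\V\to\mathbb{R}$ is \emph{normalized} if $f(\varnothing)=0$. It is \emph{monotone non-decreasing} if adding a vertex to a set never lowers $f$. It is \emph{submodular} if, for all $\Ss\subseteq\V$ and $v,w\in\V\setminus\Ss$,
\begin{equation}
  f(\Ss\cup\{v\})-f(\Ss)\ \ge\ f(\Ss\cup\{v,w\})-f(\Ss\cup\{w\}).
  \label{eq:sub}
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Thm.~1]{source}}]\label{thm:main}
The function $G(\Ss)=F(\V)-F(\V\setminus\Ss)$, defined for all $\Ss\subseteq\V$, is normalized, monotone non-decreasing, and submodular.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The guarantee for the greedy sampler now follows as in \cite{source}. The sets $\Ss$ with $|\Ss|\le N-L$ and $|\Ss\cap\V_i|\le N_i-K_i$, $i=1,2$, are the independent sets of a truncated partition matroid. Its bases are the complements of the feasible sets of \eqref{eq:design}. The greedy algorithm starts from $\varnothing$ and, as long as it can, adds a vertex of largest gain among those that keep the set independent. Fisher, Nemhauser, and Wolsey \cite{fnw} proved that, for any matroid and any normalized, non-decreasing, submodular objective, this algorithm attains at least half of the maximum over independent sets. Hence $G(\Ss_\mathrm{greedy})\ge\frac12 G(\V\setminus\Ls^*)$ for every solution $\Ls^*$ of \eqref{eq:design}. The proof of Theorem~\ref{thm:main} does not use this result.

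That proof relies only on \eqref{eq:def}, and assumes nothing about the vectors $\bpsi_p$ or the sets $p\subseteq\V$. It therefore also covers the following settings, word for word.
\begin{itemize}
  \item \emph{Any number $R$ of factors.} Each $p$ contains one vertex from every factor. This gives \cite[Thm.~2]{tensor} and, for $R=1$, \cite[Lemma~1]{ranieri}.
  \item \emph{Any frequency support.} The matrix $\bPsi$ may consist of any columns of the Fourier basis of the product graph. In particular, it may be a Khatri--Rao product, a model treated separately in \cite[Sec.~V]{tensor}.
\end{itemize}

\section{Numerical example}

In this section, we illustrate the argument on an instance for which the frame potential does not factorize. Let both factors be a single edge, with $\V_1=\{a,a'\}$ and $\V_2=\{b,b'\}$, so that their Cartesian product is a $4$-cycle. Let the columns of $\bPsi$ be orthonormal eigenvectors for its three lowest Laplacian eigenvalues. Then $\bPsi\bPsi^H=\mathbf{I}-\mathbf{h}\mathbf{h}^H$ with $\mathbf{h}=\frac12[1,-1,-1,1]^T$, so $|\bpsi_p^H\bpsi_q|^2$ equals $9/16$ for $p=q$ and $1/16$ otherwise.

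Samplers that observe four, two, and one node thus have potentials $48/16$, $20/16$, and $9/16$. A factorization $F(\Ls)=F_1(\Ls\cap\V_1)F_2(\Ls\cap\V_2)$ would force $48\cdot 9=20^2$, which is false. The deletion argument still applies. Discarding $a$ first deletes two terms with $p=q$ and ten others, for a gain of $28/16$. If $a'$ is already discarded, only two terms of each kind are left to delete, and the gain is $20/16$. If instead $b$ is already discarded, one term with $p=q$ and two others are left, and the gain is $11/16$.

\section{Conclusions}

We have reproved the submodularity theorem of \cite{source} from the definition of the frame potential. The theorem holds because each term of the potential is non-negative and disappears as soon as one of its vertices is discarded. The Kronecker structure makes the sampler cheap to compute, but it is not needed for submodularity.

\appendix

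\section{Proof of Theorem 1}\label{app:proof}

Clearly $G(\varnothing)=0$. Since $\tr{\bpsi_p\bpsi_p^H\bpsi_q\bpsi_q^H}=|\bpsi_p^H\bpsi_q|^2$, multiplying out \eqref{eq:def} gives
\begin{equation*}
  F(\Ls)=\sum_{(p,q):\ p\cup q\subseteq\Ls}|\bpsi_p^H\bpsi_q|^2 .
\end{equation*}
For any $\Ss\subseteq\V$ and $v\in\V$, the gain $G(\Ss\cup\{v\})-G(\Ss)$ is what $F(\V\setminus\Ss)$ loses when $v$ is discarded, namely the terms that involve $v$:
\begin{equation*}
  G(\Ss\cup\{v\})-G(\Ss)=\sum_{(p,q):\ v\in p\cup q\subseteq\V\setminus\Ss}|\bpsi_p^H\bpsi_q|^2 .
\end{equation*}
Every term is non-negative, so $G$ is monotone non-decreasing. Replacing $\Ss$ by $\Ss\cup\{w\}$ can only delete terms from this sum, which is \eqref{eq:sub}. Hence $G$ is submodular. \qed

\end{document}
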